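# Selecting Among Empirical Minimizers: Optimal Stability under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An empirical risk that satisfies the Polyak–Łojasiewicz (PL) condition can have a continuum of minimizers. To prove uniform stability in this setting, Charles and Papailiopoulos (2018) assumed that the minimizers selected on neighboring datasets project onto one another. They posed the design of such a structured empirical risk minimizer as an open problem. We settle this problem at the level of both losses and parameters. For losses, no structure is needed: every empirical risk minimizer on $N$ samples is $O(1/N)$-uniformly stable. For parameters, the requested rule does not exist, even approximately. Although neighboring minimizer sets are within distance $O(1/N)$, the best deterministic rule has worst-case argument stability $\Theta(1)$, and the best randomized rule has argument stability $\Theta(N^{-1/2})$. More generally, at empirical optimization error of order $1/T$, the optimal randomized stability is $\Theta(\sqrt{\min\{T,N\}}/N)$. The upper bounds build on the separation between dataset size and optimization budget in the flow-matching analysis of Gaur et al. (2026). For smooth losses, multi-pass SGD attains the optimal curve up to a factor $\sqrt\kappa$, where $\kappa$ is the condition number. The lower bounds for exact minimizers hold up to a logarithmic factor already when $\kappa=O(\log^2N)$.

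## 1 Introduction

Algorithmic stability measures how much a trained model changes when one training sample is replaced. Stability of the loss implies generalization (Bousquet and Elisseeff, 2002). Stability of the parameter, called argument stability, controls every Lipschitz function of the model, including quantities that the training loss does not measure. For strongly convex empirical risks, both are of order $1/N$.

The PL condition is a standard nonconvex replacement for strong convexity (Karimi et al., 2016). It preserves the convergence rates of gradient methods, but it permits many minimizers, so a learning rule has to choose among them. Charles and Papailiopoulos (2018, Assumption 1) handled this choice by assuming that the minimizer selected on one dataset projects to the minimizer selected on any neighboring dataset. They observed that the assumption is very restrictive, and they left open the construction of a structured empirical risk minimizer that satisfies it. The assumption remains in use (Vary et al., 2026, Assumption 13).

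This leads to the following question:

> *How stably can a minimizer be selected from a PL empirical risk, and how does the answer depend on the accuracy of optimization?*

Our starting point is the analysis of flow matching by Gaur et al. (2026). They treat the number $N$ of stored samples and the number $T$ of stochastic-gradient updates as separate resources. Under an empirical PL condition that is uniform in $N$, their optimization error is $O(1/T)$, with a constant independent of $N$.

We use this independence to select minimizers. After $k$ updates, the algorithm has read a given sample with probability at most $k/N$. Yet the remainder of its trajectory displaces it by only $O(k^{-1/2})$ in expectation. The algorithm therefore chooses its location before it sees most of the data. Most of our work goes into showing that no rule does better.

Our contributions are as follows.

- **Uniform stability without a selection assumption.** Every empirical risk minimizer is $O(1/N)$-uniformly stable. The projection assumption can be removed from the black-box PL bound of Charles and Papailiopoulos.
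- **Nonexistence of structured minimizers.** In dimension $O(\log N)$, every deterministic rule can be forced to move by a constant distance when one sample changes.
- **The optimal randomized trade-off.** We determine the best argument stability at every nontrivial optimization accuracy, up to absolute constants. The lower bound allows unlimited computation.
- **Smooth losses.** Multi-pass SGD has argument stability $O(\sqrt{\kappa/N})$ for every training horizon. For every $\varepsilon>0$, a constant condition number already rules out the rate $N^{-1/2-\varepsilon}$ for randomized exact minimizers and $N^{-\varepsilon}$ for deterministic ones.

### 1.1 Related Work

Charles and Papailiopoulos (2018) give pointwise hypothesis stability bounds under empirical PL, and uniform stability bounds under their additional assumption. Lei and Ying (2021) bound the expected generalization error under empirical PL. Nguyen-Cung and Nguyen (2026) obtain high-probability excess-risk bounds for all empirical minimizers by comparing risks across the minimizer set, without assuming that the selection is stable. These two works are the closest to our short argument for loss stability. They do not determine the optimal stability of the selected parameter.

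Argument stability is studied by Liu et al. (2017) and Bassily et al. (2020), and in an on-average form by Lei and Ying (2020). Chen et al. (2018) and Attia and Koren (2022) study the trade-off between stability and optimization for convex losses. For nonconvex SGD, Hardt et al. (2016) condition on the first time the replaced sample is read, and we use the same device. With the step sizes needed under PL, their bound grows as $T^{1-\Theta(1/\kappa)}/N$.

Our rule for losses without a smoothness bound uses growing subsamples, as in Daneshmand et al. (2016), and shrinking moves, as in the localization method of Feldman et al. (2020). Our lower bounds reduce selection to stable rounding of a mean. Related obstructions appear in replicability (Chase et al., 2023) and in total-variation stability (Ullah et al., 2021). The new ingredient is a PL objective that forces such rounding. Its construction uses random Fourier features (Rahimi and Recht, 2007), multiscale embeddings in the style of Assouad (1983), and sets of positive reach (Federer, 1959).

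## 2 Preliminaries and Problem Formulation

**Empirical objectives.** Let $\ell(\theta,z)$ be a loss that is continuously differentiable in $\theta\in\mathbb R^d$, for $z$ in a set $\mathcal Z$. For a dataset $S=(z_1,\dots,z_n)$, define
$$
\widehat L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad
\Delta_S=\widehat L_S-\inf\widehat L_S,\qquad
M_S=\arg\min\widehat L_S .
$$
Let $\pi_S(\theta)$ be a nearest point of $M_S$, with ties broken lexicographically. We write $S\sim S'$ if two datasets of the same size differ in at most one entry. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Selection rules.** A rule $A$ maps each $S\in\mathcal Z^N$ to a possibly random parameter. It may depend arbitrarily on $\ell$. Its optimization error and argument stability are
$$
\operatorname{err}(A)=\sup_S\mathbb E\,\Delta_S(A(S)),\qquad
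\operatorname{stab}(A)=\sup_{S\sim S'}W_1\big(A(S),A(S')\big).
$$
Here $W_1$ is the minimum of $\mathbb E\|A(S)-A(S')\|$ over couplings. Our lower bounds thus apply to every coupling. Our upper bounds hold when both runs use the same random seed. A rule is *exact* if $\operatorname{err}(A)=0$.

**Structured minimizers.** The rule requested by Charles and Papailiopoulos is a deterministic exact rule with
$$
\pi_S(A(S'))=A(S)\qquad\text{for all }S\sim S'. \tag{1}
$$

**Problem statement.** We ask whether (1) is needed for uniform stability of the loss, and how small $\operatorname{stab}(A)$ can be at a prescribed value of $\operatorname{err}(A)$.

## 3 Our Approach

### 3.1 Assumptions

**Assumption 3.1 (Bounded gradient differences).** For all $\theta,z,z'$,
$$\|\nabla\ell(\theta,z)-\nabla\ell(\theta,z')\|\le G.$$

This holds for $G/2$-Lipschitz losses. We bound differences because a nonconstant PL function on all of $\mathbb R^d$ cannot have bounded gradient.

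**Assumption 3.2 (Empirical PL, uniformly in the dataset).** For every finite dataset $S$, the risk $\widehat L_S$ is bounded below and
$$\|\nabla\widehat L_S(\theta)\|^2\ge2\mu\,\Delta_S(\theta)\qquad\text{for all }\theta.$$

The next assumption is used only where it is mentioned.

**Assumption 3.3 (Smoothness).** Each $\nabla\ell(\cdot,z)$ is $\alpha$-Lipschitz, and $\kappa:=\alpha/\mu\ge1$.

### 3.2 From Optimization Error to Distance

The PL condition implies that $M_S$ is nonempty and that
$$
\operatorname{dist}(\theta,M_S)\le\sqrt{2\Delta_S(\theta)/\mu}\le\|\nabla\widehat L_S(\theta)\|/\mu . \tag{2}
$$
This standard fact is proved in Lemma F.1.

If $S\sim S'$ and $\theta\in M_{S'}$, then $\|\nabla\widehat L_S(\theta)\|\le G/N$. Neighboring minimizer sets are therefore within Hausdorff distance $G/(\mu N)$. In particular, a rule satisfying (1) would have $\operatorname{stab}(A)\le G/(\mu N)$.

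Fix any $z^\circ\in\mathcal Z$ and a minimizer $\theta^\circ$ of $\ell(\cdot,z^\circ)$. Every dataset satisfies $\|\nabla\widehat L_S(\theta^\circ)\|\le G$, so
$$
\Delta_S(\theta^\circ)\le G^2/(2\mu),\qquad \operatorname{dist}(\theta^\circ,M_S)\le G/\mu. \tag{3}
$$

### 3.3 Localizing Before the Dataset Is Read

We analyze two randomized procedures.

*Progressive projection* starts at $\theta_{-1}=\theta^\circ$. For $j=0,\dots,J$, it draws a fresh batch $S_j$ of $4^j$ entries from $S$, uniformly with replacement, and sets
$$\theta_j=\pi_{S_j}(\theta_{j-1}).$$
Its approximate version returns $\theta_J$, and its exact version returns $\pi_S(\theta_J)$. This rule needs no smoothness, and we make no claim about its running time.

*Multi-pass SGD* uses the step sizes of Gaur et al. (2026). With independent uniform indices $I_k$, it sets
$$
\theta_0=\theta^\circ,\qquad
\theta_{k+1}=\theta_k-\eta_k\nabla\ell(\theta_k,z_{I_k}),\qquad
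\eta_k=\frac{2}{\mu(k+2\kappa)}. \tag{4}
$$

### 3.4 Objectives That Force Rounding

Our hard instances are mean estimation problems with a data-independent penalty:
$$
\ell(\theta,z)=\tfrac12\|x-z\|^2+H(\theta),\qquad \theta=(x,y),\quad x,z\in\mathbb R^k. \tag{5}
$$

**Definition 3.4 (Latch).** A $C^1$ function $H\ge0$ is a *$(k,\delta,h)$-latch with constant $B$* if the following hold.

1. Everywhere, $\|\nabla_yH\|^2\ge2H$ and $\|\nabla_xH\|\le B\|\nabla_yH\|$.
2. Each zero $\theta=(x,y)$ of $H$ is assigned two *registers* $u_1(\theta),u_2(\theta)\in\mathbb R^k$, both within distance $2$ of $x$, and a *color* in $\{1,2\}$.
3. If $\theta,\theta'$ are zeros, $\|\theta-\theta'\|<h$, and $\theta$ has color $j$, then $\|u_j(\theta)-u_j(\theta')\|\le\delta$.

The first property makes every empirical risk of (5) PL. The others say that each minimizer holds an approximation of the sample mean that cannot change by more than $\delta$ unless the parameter moves by $h$. We will have $\delta\ll h$.

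We reconcile these requirements with a periodic clock. During most of a cycle, a register is displayed through a rapidly oscillating feature map, which makes it expensive to move. During the rest, it is hidden and can move cheaply. At least one register is always displayed. A displayed register is allowed to lie farther from $x$ as the clock advances. Consequently, any motion of $x$ can be followed at bounded speed, by advancing the clock and updating only hidden registers. The point reached depends on the path taken, whereas a selection rule sees only the final dataset.

### 3.5 Summary of the Proof Strategy

We first show that each test loss is nearly constant on $M_S$. This gives loss stability, and hence the accuracy of minimizers of subsamples. For the upper bounds on argument stability, we sum over the possible times of first reading the replaced sample and bound the subsequent displacement. For the lower bounds, we show that a stable rule for (5) would round a mean too stably. We then construct latches, first without a smoothness bound and then with one.

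## 4 Theoretical Results

For $T\in[1,\infty]$, define
$$
\beta_{\rm rand}(N,T)=\sup_{d,\mathcal Z,\ell}\ \inf\Big\{\operatorname{stab}(A):\operatorname{err}(A)\le\frac{G^2}{\mu T}\Big\},
$$
where the supremum is over instances satisfying Assumptions 3.1 and 3.2. Define $\beta_{\rm det}$ in the same way for deterministic rules. The case $T=\infty$ is exact minimization.

**Theorem 4.1 (Optimal stability under empirical PL).** *There is an absolute constant $T_0$ such that the following hold for all $N\ge2$ and $T\in[T_0,\infty]$.*

*(a) Under Assumptions 3.1 and 3.2, for all $S\sim S'$ of size $N$, all $\theta\in M_S$, and all $\theta'\in M_{S'}$,*
$$\sup_z|\ell(\theta,z)-\ell(\theta',z)|\le\frac{2G^2}{\mu N}.$$

*(b) For deterministic rules,*
$$c\,\frac G\mu\le\beta_{\rm det}(N,T)\le\frac{2G}{\mu}.$$

*(c) For randomized rules,*
$$c\,\frac G\mu\,\frac{\sqrt{\min\{T,N\}}}{N}\le\beta_{\rm rand}(N,T)\le220\,\frac G\mu\,\frac{\sqrt{\min\{T,N\}}}{N}.$$

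*The lower bounds hold in dimension $O(\log N)$ for (b) and $O(N\log N)$ for (c).*

**Theorem 4.2 (Smooth losses).**

*(a) Under Assumptions 3.1–3.3, the iterate $\theta_T$ of (4) satisfies, for every integer $T\ge1$,*
$$
\operatorname{err}(\theta_T)\le\frac{2\kappa G^2}{\mu T},\qquad
\operatorname{stab}(\theta_T)\le C\,\frac G\mu\,\frac{\sqrt{\kappa\min\{T,N\}}}{N}.
$$
*The iterates converge in $L^1$ to an exact rule with stability at most $C(G/\mu)\sqrt{\kappa/N}$.*

*(b) Let $N\ge2$ and let $\kappa$ exceed an absolute constant. There is an instance satisfying Assumptions 3.1–3.3 on which every deterministic exact rule has*
$$\operatorname{stab}(A)\ge\frac{cG}{\mu\sqrt\kappa}\,N^{-C/\sqrt\kappa}.$$
*There is also such an instance on which every randomized exact rule has*
$$\operatorname{stab}(A)\ge\frac{cG}{\mu\sqrt\kappa}\,N^{-1/2-C/\sqrt\kappa}.$$

**Remark 4.3 (The structured-minimizer problem).** Condition (1) implies stability $G/(\mu N)$. Theorem 4.2(b) excludes this for large $N$, even for smooth losses with a constant condition number. No regularization or tie-breaking scheme can therefore produce the requested rule. Theorem 4.1(a) shows that the conclusion it was meant to support holds regardless.

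**Remark 4.4 (Independent data).** For exact rules, the randomized lower bounds are proved on average over an i.i.d. dataset and an independent replacement of a random entry. They therefore also apply to on-average model stability.

**Remark 4.5 (Fixed condition number).** Some decay in $N$ is unavoidable in the deterministic part of Theorem 4.2(b). Run gradient flow from $\theta^\circ$ on two neighboring datasets. By Gronwall's inequality, the flows are within $Ge^{\alpha t}/(\alpha N)$ at time $t$. By PL and (3), each has remaining length at most $(G/\mu)e^{-\mu t}$. Taking $e^{(\alpha+\mu)t}=N$ shows that their limits are within $3(G/\mu)N^{-1/(1+\kappa)}$. We do not determine the exact exponent at fixed $\kappa$.

The theorems follow from five lemmas, proved in Appendices A–E.

**Lemma 4.6 (Loss stability).** *Under Assumptions 3.1 and 3.2, let $\omega(e)=e+G\sqrt{2e/\mu}$. For $S\sim S'$ of size $N\ge1$ and arbitrary $\theta,\theta',z$,*
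$$|\ell(\theta,z)-\ell(\theta',z)|\le\frac{2G^2}{\mu N}+\omega(\Delta_S(\theta))+\omega(\Delta_{S'}(\theta')).$$

**Lemma 4.7 (Localization).** *Under Assumptions 3.1 and 3.2, progressive projection satisfies*
$$
\operatorname{err}(\theta_J)\le\frac{2G^2}{\mu4^J},\qquad
\operatorname{stab}(\theta_J)\le\frac G\mu\cdot\frac{76\cdot2^J}{N},\qquad
\operatorname{stab}(\pi_S(\theta_J))\le\frac G\mu\Big(\frac{76\cdot2^J}{N}+\frac4{2^J}\Big).
$$
*If Assumption 3.3 also holds, SGD satisfies the claims of Theorem 4.2(a).*

**Lemma 4.8 (Reduction to latches).** *For each $B$ there is $c_0>0$ with the following property. For any $G,\mu>0$, each latch below yields an instance of the same dimension satisfying Assumptions 3.1 and 3.2, on which the stated inequality holds.*

*(a) For a $(2,(N+1)^{-2},h)$-latch with constant $B$, every deterministic rule satisfies*
$$\operatorname{stab}(A)+\sqrt{2\operatorname{err}(A)/\mu}\ge c_0hG/\mu.$$

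*(b) For an $(m,m^{-1/2},h)$-latch with constant $B$, where $2\le m\le N$, every rule satisfies*
$$\frac Nm\operatorname{stab}(A)+2\sqrt{2\operatorname{err}(A)/\mu}\ge\frac{c_0hG}{\mu\sqrt m}.$$

*If $\nabla H$ is $\alpha_H$-Lipschitz, the instance satisfies Assumption 3.3 with $\kappa=(2+B^2)(1+\alpha_H)$.*

**Lemma 4.9 (Basic latch).** *For every $k\ge1$ and $\delta\in(0,1)$, there is a $(k,\delta,1/4)$-latch with an absolute constant $B$, in dimension $O(k\log(2k/\delta))$.*

**Lemma 4.10 (Smooth latch).** *For every $k\ge1$, $\delta\in(0,1)$, and $K\ge2$, there is a $(k,\delta,h)$-latch with an absolute constant $B$, with $h\ge\delta^{2/K}/(32K)$, whose gradient is $CK^2$-Lipschitz.*

*Proof of Theorems 4.1 and 4.2.* Lemma 4.6 gives Theorem 4.1(a).

By (3), the exact rule $S\mapsto\pi_S(\theta^\circ)$ has stability at most $2G/\mu$. Lemmas 4.8(a) and 4.9 give the lower bound in Theorem 4.1(b) once $T_0$ is large enough.

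For the upper bound in Theorem 4.1(c), apply Lemma 4.7. If $T\le N$, use the approximate rule with the least $J$ such that $4^J\ge2T$. If $T>N$, use the exact rule with the least $J$ such that $4^J\ge N$.

For the lower bound, apply Lemmas 4.8(b) and 4.9 with $h=1/4$ and
$$m=\min\{N,\lfloor(c_0h)^2T/32\rfloor\}.$$
For large enough $T_0$ we have $m\ge2$. The error term is at most half of the right-hand side, so $\operatorname{stab}(A)\ge c_0hG\sqrt m/(2\mu N)$.

Theorem 4.2(a) is part of Lemma 4.7. For Theorem 4.2(b), use Lemma 4.10 with $K=c\sqrt\kappa$ in both parts of Lemma 4.8, taking $m=N$. ∎

## 5 Conclusion

Under the empirical PL condition, loss stability and parameter stability behave differently. Every exact minimizer has loss stability $O(1/N)$. The optimal parameter stability is constant for deterministic rules and of order $N^{-1/2}$ for randomized rules. The optimal randomized rules rely on an optimization guarantee that is independent of the dataset size.

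Two questions remain open. The first is the exact exponent at a fixed condition number, which for deterministic rules lies between orders $1/\kappa$ and $1/\sqrt\kappa$. The second is the optimal randomized rate when the dimension is much smaller than $N$.

## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. *COLT*, 2022.
- R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018. arXiv:1710.08402.
- Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.
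- Y. Chen, C. Jin, and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv, 2018.
- H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small: learning with adaptive sample sizes. *ICML*, 2016.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
- D. Gale. The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly*, 1979.
- M. Gaur, P. Trivedi, S. Aeron, A. S. Bedi, G. K. Atia, and V. Aggarwal. Generative modeling with continuous flows: sample complexity of flow matching. arXiv, 2026.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
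- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
- Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.
- T. Liu, G. Lugosi, G. Neu, and D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.
- S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

## A Proof of Lemma 4.6

Let $p,q\in M_S$, and let $S^i$ be $S$ with $z_i$ replaced by the test point $z$. The gradient of $\widehat L_{S^i}$ has norm at most $G/N$ at both $p$ and $q$. By PL, both $\Delta_{S^i}(p)$ and $\Delta_{S^i}(q)$ lie in $[0,G^2/(2\mu N^2)]$. Since $\widehat L_S(p)=\widehat L_S(q)$,
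$$
\big|\ell(p,z)-\ell(q,z)-\ell(p,z_i)+\ell(q,z_i)\big|
=N|\Delta_{S^i}(p)-\Delta_{S^i}(q)|\le\frac{G^2}{2\mu N}.
$$
The terms involving $z_i$ average to zero over $i$. Hence
$$
|\ell(p,z)-\ell(q,z)|\le\frac{G^2}{2\mu N}\qquad\text{for all }p,q\in M_S. \tag{6}
$$

The function $\ell(\cdot,z)-\widehat L_S$ is $G$-Lipschitz. By (2), every $\theta$ therefore satisfies
$$
|\ell(\theta,z)-\ell(\pi_S(\theta),z)|\le\omega(\Delta_S(\theta)). \tag{7}
$$

For $p'\in M_{S'}$ we have $\Delta_S(p')\le G^2/(2\mu N^2)$. Combining (6) and (7) gives, for every $p\in M_S$,
$$
|\ell(p,z)-\ell(p',z)|\le\frac{G^2}{\mu}\Big(\frac1{2N}+\frac1{2N^2}+\frac1N\Big)\le\frac{2G^2}{\mu N}.
$$
Take $p=\pi_S(\theta)$ and $p'=\pi_{S'}(\theta')$, and apply (7) on each dataset. ∎

## B Proof of Lemma 4.7

Let $S\sim S'$ differ in entry $i$. Both runs use the same sampled indices, and primes refer to the run on $S'$.

**Progressive projection.** Measure distances in units of $G/\mu$. Put
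$$
p_j=\pi_S(\theta_j),\qquad D_j=\|\theta_j-p_j\|,\qquad Y_j=\operatorname{dist}(p_{j-1},M_{S_j}).
$$
By (3), $D_{-1}\le1$.

Condition on the batches before $j$. Then $\theta_j$ is a deterministic exact rule applied to $4^j$ independent samples from the uniform distribution on $S$. Exchanging one of these samples with an independent test sample and applying Lemma 4.6 gives
$$\mathbb E[\widehat L_S(\theta_j)-\widehat L_{S_j}(\theta_j)]\le\frac{2G^2}{\mu4^j}.$$
Also, $\mathbb E\widehat L_{S_j}(\theta_j)\le\mathbb E\widehat L_{S_j}(p_{j-1})=\min\widehat L_S$. Finally, $\nabla\widehat L_{S_j}(p_{j-1})$ is an average of $4^j$ independent centered vectors of norm at most $G$. With (2), we obtain, conditionally on any earlier batches,
$$
\mathbb E\Delta_S(\theta_j)\le\frac{2G^2}{\mu4^j},\qquad \mathbb ED_j\le2\cdot2^{-j},\qquad \mathbb EY_j\le2^{-j}. \tag{8}
$$

The triangle inequality gives $\|\theta_j-\theta_{j-1}\|\le D_{j-1}+Y_j$ and $D_j\le2D_{j-1}+Y_j$. Thus both $\theta_J$ and $\pi_S(\theta_J)$ are within distance
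$$V_j=\sum_{l=j-1}^JD_l+\sum_{l=j}^JY_l$$
of $\theta_{j-1}$.

Now condition on the event that a specified position of batch $j$ holds index $i$. This event has probability $1/N$, and it leaves (8) valid for every other batch. In batch $j$, one summand of the gradient is fixed, so
$$\mathbb EY_j\le2^{-j}+4^{-j}\le2\cdot2^{-j},\qquad \mathbb ED_j\le10\cdot2^{-j}.$$
The conditional expectation of $V_j$ is therefore at most $(4+10+2+2+1)2^{-j}=19\cdot2^{-j}$. The same holds for $V_j'$.

If $j$ is the first batch containing $i$, then $\theta_{j-1}=\theta'_{j-1}$. The runs in which $i$ is drawn consequently contribute at most
$$\sum_{j=0}^J\frac{4^j}{N}\cdot38\cdot2^{-j}\le\frac{76\cdot2^J}{N}$$
to the expected distance between the outputs. If $i$ is never drawn, then $\theta_J=\theta_J'$. The final projections contribute at most $\mathbb E(D_J+D_J')\le4\cdot2^{-J}$ in that case.

**SGD.** Put $s_k=k+2\kappa\ge2$, $Q=2\kappa G^2/\mu$, and $\Delta_k=\Delta_S(\theta_k)$. Since $\eta_k\le1/\alpha$, smoothness and PL give the recursion used by Gaur et al. (2026):
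$$
\mathbb E[\Delta_{k+1}\mid\theta_k]
\le\Delta_k-\frac{\eta_k}2\|\nabla\widehat L_S(\theta_k)\|^2+\frac Q{s_k^2}
\le\Big(1-\frac2{s_k}\Big)\Delta_k+\frac Q{s_k^2}. \tag{9}
$$
Because $(s-1)/s^2\le1/(s+1)$, any bound $\mathbb E\Delta_k\le Q'/s_k$ with $Q'\ge Q$ propagates to all later times. By (3), $\mathbb E\Delta_k\le Q/s_k$ for all $k$. This proves the error bound.

We next bound the displacement. Suppose that $\mathbb E\Delta_k\le5Q/s_k$ and that all indices from time $k$ onward are fresh. We claim that
$$
\mathbb E\|\theta_T-\theta_k\|\le C\sqrt{Q/(\mu s_k)}\qquad\text{for every }T\ge k. \tag{10}
$$
Consider the block of times $n\ge k$ with $s_n\in[s,2s)$, where $s\ge s_k$. Summing the first inequality in (9) over this block gives
$$\sum_n\eta_n\mathbb E\|\nabla\widehat L_S(\theta_n)\|^2\le CQ/s.$$
On the same block, $\sum_n\eta_n\le4/\mu$. By Cauchy–Schwarz, the expected length of the drift over the block is at most $C\sqrt{Q/(\mu s)}$. These bounds sum geometrically over $s=s_k,2s_k,4s_k,\dots$. The martingale part has expected norm at most
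$$G\Big(\sum_{n\ge k}\eta_n^2\Big)^{1/2}\le\frac{CG}{\mu\sqrt{s_k}}.$$
This proves (10).

The bound (10) also holds conditionally on $I_k=i$. Smoothness gives $\|\nabla\widehat L_S\|^2\le2\alpha\Delta_S$, so $\sqrt{\Delta_S}$ is $\sqrt{\alpha/2}$-Lipschitz. A full-gradient step does not increase $\Delta_S$, and the stochastic step differs from it by at most $\eta_kG$. Hence $\Delta_{k+1}\le2\Delta_k+2Q/s_k^2$, and
$$\mathbb E[\Delta_{k+1}\mid I_k=i]\le5Q/s_{k+1}.$$
We can thus apply (10) from time $k+1$. The conditioned step itself has expected length at most
$$\eta_k\big(\sqrt{2\alpha Q/s_k}+G\big)\le C\sqrt{Q/(\mu s_k)}.$$

Let $n=\min\{T,N\}$ and $U_k=\|\theta_T-\theta_k\|+\|\theta_T'-\theta_k'\|$. The two runs agree until $i$ is first drawn, so
$$
\|\theta_T-\theta_T'\|\le\sum_{k<n}\mathbf 1\{I_k=i\}\,U_k+U_n .
$$
Here $U_n=0$ when $T\le N$. Taking expectations and using (10) bounds the right side by $C\sqrt{Q/\mu}\,\sqrt n/N$, as required.

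By (10), the iterates are Cauchy in $L^1$. Their limit inherits the stability bound. It lies in $M_S$ almost surely, because $\mathbb E\operatorname{dist}(\theta_T,M_S)\to0$ by (2). ∎

## C Proof of Lemma 4.8

**The instance.** For $R>0$, replace $H(\theta)$ by $R^2H(\theta/R)$. This preserves the first latch property and the Lipschitz constant of the gradient. The rescaled registers lie within $2R$ of $x$, and $\delta,h$ become $\delta R,hR$.

Use the loss (5) on a set $\mathcal Z$ of diameter $\sqrt2$. Assumption 3.1 holds with $G_0=\sqrt2$. If $S$ has mean $p$, then $\widehat L_S$ differs by a constant from $f=\frac12\|x-p\|^2+H$. The first latch property gives
$$
\|x-p\|\le\|\nabla_xf\|+B\|\nabla_yf\|,\qquad 2H\le\|\nabla_yf\|^2.
$$
Therefore $2f\le(2+B^2)\|\nabla f\|^2$, and Assumption 3.2 holds with $\mu_0=1/(2+B^2)$. The same inequality shows that $f$ vanishes at its minimizers. Thus
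$$M_S=\{(x,y):x=p,\ H(x,y)=0\}.$$
The claim about $\kappa$ follows as well.

Rescaling the parameter and the loss turns $(G_0,\mu_0)$ into any prescribed $(G,\mu)$. It preserves $\kappa$, and it multiplies $\operatorname{stab}$, $\sqrt{\operatorname{err}/\mu}$, and $G/\mu$ by a common factor. It therefore suffices to treat $(G_0,\mu_0)$.

Write $\beta=\operatorname{stab}(A)$, $e=\sqrt{2\operatorname{err}(A)/\mu_0}$, and $\bar A(S)=\pi_S(A(S))$. By (2), $\mathbb E\|A(S)-\bar A(S)\|\le e$.

**Part (a).** Take $R=1/8$ and $\mathcal Z=\{0,1\}^2$. For $(a,b)\in\{0,\dots,N\}^2$, let $S(a,b)$ have entries
$$z_i=(\mathbf 1\{i\le a\},\mathbf 1\{i\le b\}).$$
Its mean is $(a,b)/N$. Give the grid point $(a,b)$ the color of $\bar A(S(a,b))$.

The Hex theorem (Gale, 1979) implies that every two-coloring of this grid contains a monochromatic simple path joining two opposite sides, with consecutive points at $\ell_\infty$ distance one. Let $j$ be the color of such a path. Consecutive datasets on it differ in at most two entries.

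Suppose that $2\beta+2e<hR$. By the third latch property, register $j$ changes by at most $R/(N+1)^2$ at each step, and hence by at most $R$ along the whole path. At both ends it is within $2R$ of the sample mean. The two means are at distance at least $1$, so $1\le5R$. This is a contradiction, and therefore $\beta+e\ge h/16$.

**Part (b).** Let $\mathcal Z$ consist of $0$ and the standard basis vectors $\mathbf e_1,\dots,\mathbf e_m$ of $\mathbb R^m$. Put
$$q=\lfloor N/m\rfloor,\qquad\lambda=q/N\ge\frac1{2m},\qquad R=\frac{\lambda\sqrt m}{128}.$$
For $a\in[m]^m$, let $S(a)$ consist of $q$ copies of each of $\mathbf e_{a_1},\dots,\mathbf e_{a_m}$, padded with zeros. Its mean is $\lambda\sum_i\mathbf e_{a_i}$.

Choose $a$ and $i\in[m]$ independently and uniformly. Form $a'$ by replacing $a_i$ with an independent uniform $a_i'$. Given these choices, couple $\theta\sim\bar A(S(a))$ and $\theta'\sim\bar A(S(a'))$ optimally. The datasets differ in at most $q$ entries, so
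$$\mathbb E\|\theta-\theta'\|\le q\beta+2e. \tag{11}$$

For a zero $\theta=(x,y)$, let $\mathcal B(\theta)$ be the set of coordinates in which at least one register differs from $x$ by at least $\lambda/4$. Then
$$|\mathcal B(\theta)|\le\frac{2(2R)^2}{(\lambda/4)^2}=\frac m{128}.$$
Let $n_b$ count the occurrences of $b$ in $a$, so that $\mathbb E\sum_bn_b^2\le2m$. Given $a$, the parameter $\theta$ is independent of $i$. Cauchy–Schwarz gives
$$
\mathbb P(a_i\in\mathcal B(\theta))=\frac1m\,\mathbb E\sum_{b\in\mathcal B(\theta)}n_b\le\frac1m\sqrt{\frac m{128}\cdot2m}=\frac18 .
$$
Moreover, $a_i$ is independent of $(a',\theta')$, so $\mathbb P(a_i\in\mathcal B(\theta'))\le1/128$. Finally, $\mathbb P(a_i=a_i')\le1/2$.

With probability at least $1/3$, none of these three events occurs. Coordinate $a_i$ of the mean then changes by $\lambda$, so both registers change by more than $\lambda/2>m^{-1/2}R$. The third latch property forces $\|\theta-\theta'\|\ge hR$. By (11),
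$$q\beta+2e\ge\frac{hR}3\ge\frac{h}{768\sqrt m}.$$
Both parts follow with $c_0=\mu_0/(768\sqrt2)$. ∎

## D Proof of Lemma 4.9

Fix smooth functions of period one with the following properties:

- $\rho:\mathbb R\to[1,2]$ satisfies $\rho(t)=1+t$ on $[1/8,7/8]$.
- $w:\mathbb R\to[0,1]$ vanishes on $[-1/8,1/8]$ and equals one on $[1/4,3/4]$.

For a clock value $t\in\mathbb R$, put $t_1=t$ and $t_2=t+1/2$. Call register $j$ *hidden* if $t_j\in(-1/8,1/8)$ modulo one. The color is the least $j$ with $t_j\in[1/4,3/4]$ modulo one, and such a $j$ always exists.

Let $\Psi$ be the map of Lemma F.2. With $y=(t,u_1,u_2,v_1,v_2)$, define
$$
q_j=\big(\|x-u_j\|-\rho(t_j)\big)_+,\qquad
H_0=\frac12\sum_{j=1}^2\Big(q_j^2+\|v_j-w(t_j)\Psi(u_j)\|^2\Big).
$$
This function is $C^1$, because $q_j$ vanishes near $x=u_j$.

At any point, define a direction $\xi$ with $\dot x=0$ and $\dot t=1$ as follows. If register $j$ is hidden and $q_j>0$, set
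$$\dot u_j=(1+\|\rho'\|_\infty)\frac{x-u_j}{\|x-u_j\|},\qquad\dot v_j=0.$$
Otherwise set $\dot u_j=0$ and $\dot v_j=w'(t_j)\Psi(u_j)$. Since $\|\Psi\|=1$, we have $\|\xi\|\le B$ for an absolute constant $B$.

Along $\xi$, each residual $v_j-w(t_j)\Psi(u_j)$ has derivative zero, and each positive $q_j$ has derivative at most $-1$. Hence
$$\|\nabla_xH_0\|\le q_1+q_2\le-\langle\nabla H_0,\xi\rangle\le B\|\nabla_yH_0\|.$$
The residuals are exactly the gradients with respect to $v_j$. It follows that $2H_0\le(1+B^2)\|\nabla_yH_0\|^2$. Thus $H=(1+B^2)H_0$ has the first latch property. The second holds because $\rho\le2$.

For the third, let $\theta,\theta'$ be zeros at distance less than $1/4$, and let $\theta$ have color $j$. Then $v_j=\Psi(u_j)$ is a unit vector, so $w(t_j')=\|v_j'\|>3/4$. Therefore
$$\|\Psi(u_j)-\Psi(u_j')\|\le\|v_j-v_j'\|+1-w(t_j')<\tfrac12 .$$
Since also $\|u_j-u_j'\|<1$, Lemma F.2 gives $\|u_j-u_j'\|<\delta$. ∎

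## E Proof of Lemma 4.10

We display each register at successively higher frequencies. We then impose the resulting constraints one at a time, which produces a family of sets to which Lemma F.3 applies. The function $\rho$, the phases $t_j$, the hidden registers, and the colors are as in Appendix D.

**Features and scales.** Identify $\mathbb C$ with $\mathbb R^2$, and now let
$$\Psi(u)=2^{-k/2}\big(e^{\mathrm i\langle\sigma,u\rangle}\big)_{\sigma\in\{\pm1\}^k}.$$
The second and fourth moments of a random sign sum give
$$\|\Psi\|=1,\qquad\|D\Psi(u)g\|=\|g\|,\qquad\|D^2\Psi(u)[g,g]\|\le\sqrt3\|g\|^2.$$
By Taylor's theorem, $\|\Psi(u)-\Psi(u')\|\ge\frac12\|u-u'\|$ whenever $\|u-u'\|\le\frac12$.

For $i\ge0$, put $r_i=K^{-1}(1-1/K)^i$ and $f_i=2^iK$. Note that $\sum_{n\ge i}r_n=Kr_i$. We use the following implication for $0\le s\le r_i/8$:
$$
\|u-u'\|\le s\ \text{ and }\ r_n\|\Psi(f_nu)-\Psi(f_nu')\|\le s\ \text{ for all }n<i
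\quad\Longrightarrow\quad f_i\|u-u'\|\le\frac{4s}{r_i}. \tag{12}
$$
For $i=0$, this holds because $f_0=1/r_0$. For $i>0$, induction gives $f_{i-1}\|u-u'\|\le1/2$. The lower bound on $\Psi$ improves this to $2s/r_{i-1}$, and doubling gives (12).

Partition $[1/8,1/4)$ into consecutive intervals of lengths $r_0/8,r_1/8,\dots$. On $[0,1/2]$, let $w_i$ rise smoothly from $0$ to $1$ over the first half of interval $i$ and be constant on either side. Extend $w_i$ evenly and with period one. Using a fixed transition profile, we obtain two properties.

- **(W1)** We have $|w_i'|\le C/r_i$ and $|w_i''|\le C/r_i^2$. At each time, at most one $w_i'$ is nonzero.
- **(W2)** If $w_i(t)\ne0$, then $w_0=\dots=w_{i-1}=1$ on $[t-r_i/16,\,t+r_i/16]$.

Set $\Phi_i(t,u)=r_iw_i(t)\Psi(f_iu)$ and $J=\lceil\log_2(1/\delta)\rceil$.

**The nested sets.** Let $y=(t,u_1,u_2,(v_{j,i}))$, where $j\in\{1,2\}$ and $0\le i\le J$. For switches $b_{-1},b_0,\dots,b_J\in[0,1]$, impose
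$$\|x-u_j\|\le b_{-1}\rho(t_j)+2(1-b_{-1}), \tag{13}$$
$$\|v_{j,i}-b_i\Phi_i(t_j,u_j)\|\le(1-b_i)r_i. \tag{14}$$
Raise the switches continuously from zero to one, one at a time, in the order $b_{-1},b_0,\dots,b_J$. Index the resulting closed sets $E_a$ by
$$a=2-b_{-1}-\sum_{i=0}^Jb_ir_i\in[a_{\min},2],\qquad a_{\min}=Kr_{J+1}.$$
Set $E_a=E_2$ for $a>2$, and $E_a=E_{a_{\min}}$ for $0<a<a_{\min}$. The set $E_2$ is convex. We verify conditions (P1)–(P3) of Lemma F.3 with an absolute constant.

**Condition (P1).** Raising $b_{-1}$ by $\varepsilon$ shrinks the radii in (13) by at most $\varepsilon$. At this stage (14) does not involve $u_j$, so moving each $u_j$ by at most $\varepsilon$ restores feasibility.

Raising $b_i$ by $\varepsilon$ shrinks the radius in (14) by $\varepsilon r_i$ and moves the center by at most $\varepsilon r_i$. The new ball lies inside the old one, and every point of the old ball is within $2\varepsilon r_i$ of the new one. This proves (P1).

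**Condition (P2).** We prove a repair statement. *If a point satisfies (14) and violates (13) by at most $\varepsilon$, then it can be moved into $E_a$ over distance at most $C\varepsilon$, without changing $x$.*

If $b_{-1}<1$, move the registers toward $x$. If $b_{-1}=1$, perform the following motion for time $\varepsilon$.

- Advance $t$ at unit speed.
- While register $j$ is hidden, move $u_j$ toward $x$ at speed $1+\|\rho'\|_\infty$, stopping if it reaches $x$. At other times, keep $u_j$ fixed.
- Move $v_{j,i}$ so that $v_{j,i}-b_i\Phi_i(t_j,u_j)$ stays constant.

The quantity $\|x-u_j\|-\rho(t_j)$ decreases at rate at least one unless $u_j=x$, in which case it is and remains negative. The endpoint is therefore feasible. All $\Phi_i(t_j,u_j)$ vanish while $u_j$ moves, so (W1) bounds the total speed by an absolute constant.

To obtain (P2), replace $x$ by $x'$ and repair with $\varepsilon=\|x-x'\|$.

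**Condition (P3).** It suffices to treat $a\in[a_{\min},2]$. Let $\theta,\theta'\in E_a$, $s=\|\theta-\theta'\|$, and $\theta_\tau=(1-\tau)\theta+\tau\theta'$. If $s>a/(16K)$, then $\operatorname{dist}(\theta_\tau,E_a)\le\tau s\le16\tau(K/a)s^2$. We may therefore assume $s\le a/(16K)$.

Fix a register $j$. Let $n\in\{0,\dots,J\}$ be the largest index such that $b_n>0$ and $w_n(t_j)$ is not identically zero along the segment. The constraints (14) with $i>n$ hold at $\theta_\tau$ by convexity. If no such $n$ exists, all of them hold.

Since $b_n>0$, we have $a\le Kr_n$, and hence $s\le r_n/16$. For $i<n$, the order of the switches gives $b_i=1$, and (W2) gives $w_i=1$ along the segment. Thus (12) applies and yields
$$f_i\|u_j-u_j'\|\le2^{i-n}\,\frac{4s}{r_n}\qquad(i\le n).$$
Let $g_i(\tau)$ be the value of $\Phi_i(t_j,u_j)$ at $\theta_\tau$. We use the derivative bounds on $\Psi$, the inequality $r_i\le2^{n-i}r_n$, and, for $i=n$, property (W1). They give
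$$\sup_\tau\|g_i''(\tau)\|\le C\,2^{i-n}s^2/r_n\qquad(i\le n).$$
The error of linear interpolation of $g_i$ at $\tau$ is at most $\frac\tau2\sup\|g_i''\|$. Summing over $i$ and $j$, we can restore (14) by moving the variables $v_{j,i}$ a total distance of at most $C\tau(K/a)s^2$.

By convexity of the norm and boundedness of $\rho''$, the point $\theta_\tau$ violates (13) by at most $C\tau s^2$. The repair statement removes this violation. Since $K/a\ge1$, condition (P3) follows.

**The latch.** Lemma F.3 gives a function $H$ with zero set $E_{a_{\min}}$, the first latch property, and a $CK^2$-Lipschitz gradient. The second property follows from (13).

Take $h=r_J/16$. Let $\theta,\theta'$ be zeros at distance less than $h$, and let $\theta$ have color $j$. Then $w_J(t_j)=1$. By (W2), all lower levels have weight one at both points. Now (12) gives $\|u_j-u_j'\|\le1/f_J\le\delta$.

Finally, $(1-1/K)^K\ge1/4$ and $2^J\le2/\delta$ imply
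$$h\ge\frac{(\delta/2)^{2/K}}{16K}\ge\frac{\delta^{2/K}}{32K}.\qquad∎$$

## F Supplementary Lemmas

**Lemma F.1 (Quadratic growth).** *Let $f\in C^1(\mathbb R^d)$ have infimum zero and satisfy $\|\nabla f\|^2\ge2\mu f$. Then $f$ has a zero, and $\operatorname{dist}(\theta,\{f=0\})\le\sqrt{2f(\theta)/\mu}$.*

*Proof.* Wherever $f>0$, we have $\|\nabla\sqrt f\|\ge\sqrt{\mu/2}$. Fix $0<\lambda<\sqrt{\mu/2}$. The coercive function $p\mapsto\sqrt{f(p)}+\lambda\|p-\theta\|$ has a minimizer $p$. If $f(p)>0$, moving against $\nabla f(p)$ would decrease this function. Hence $f(p)=0$, and comparison with $\theta$ gives $\lambda\|p-\theta\|\le\sqrt{f(\theta)}$. Let $\lambda$ increase to $\sqrt{\mu/2}$. ∎

**Lemma F.2 (Separating features).** *For $\delta\in(0,1)$, there is a smooth map $\Psi$ from $\mathbb R^k$ to the unit sphere of a space of dimension $O(k\log(2k/\delta))$ such that $\|\Psi(u)-\Psi(u')\|\ge1/2$ whenever $\delta\le\|u-u'\|\le1$.*

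*Proof.* For independent standard Gaussian vectors $g_1,\dots,g_n$, let $\Psi(u)=n^{-1/2}(e^{\mathrm i\langle g_l,u\rangle/\delta})_{l\le n}$. Then
$$\|\Psi(u)-\Psi(u')\|^2=2-2F(u-u'),\qquad F(v)=\frac1n\sum_l\cos(\langle g_l,v\rangle/\delta).$$
If $\|v\|\ge\delta$, then $\mathbb EF(v)\le e^{-1/2}$, and Hoeffding's inequality gives $\mathbb P(F(v)>3/4)\le e^{-n/100}$. By Markov's inequality, $F$ is $2\sqrt k/\delta$-Lipschitz with probability at least $1/2$.

The shell $\{\delta\le\|v\|\le1\}$ has a $\delta/(16\sqrt k)$-net of size at most $(33\sqrt k/\delta)^k$. For $n=\lceil Ck\log(2k/\delta)\rceil$, a union bound gives a realization with $F\le7/8$ on the entire shell. ∎

**Lemma F.3 (Smooth PL functions from nested sets).** *Let $K,C_1\ge1$. Let $(E_a)_{a>0}$ be nonempty closed sets of points $\theta=(x,y)$, equal to a fixed set $E$ for all sufficiently small $a$. Suppose that:*

- ***(P1)** For $a<a'$, we have $E_a\subseteq E_{a'}$, and every point of $E_{a'}$ is within $C_1(a'-a)$ of $E_a$.*
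- ***(P2)** For every $(x,y)\in E_a$ and every $x'$, there is $(x',y')\in E_a$ with $\|y'-y\|\le C_1\|x'-x\|$.*
- ***(P3)** For all $\theta,\theta'\in E_a$ and $\tau\in[0,1]$,*
$$\operatorname{dist}\big((1-\tau)\theta+\tau\theta',E_a\big)\le C_1\tau(K/a)\|\theta-\theta'\|^2.$$

*Then there is a $C^1$ function $H\ge0$ with zero set $E$ such that $\|\nabla_yH\|^2\ge2H$ and $\|\nabla H\|\le16C_1\|\nabla_yH\|$. Its gradient is $C_2K^2$-Lipschitz, where $C_2$ depends only on $C_1$.*

*Proof.* In this proof, $c$ and $C$ may depend on $C_1$. Write $d_a(\theta)=\operatorname{dist}(\theta,E_a)$.

*Nearest points.* Let $p$ be a nearest point of $E_a$ to $\theta$, and let $\zeta\in E_a$. By (P3),
$$d_a(\theta)\le\|\theta-p-\tau(\zeta-p)\|+C_1\tau(K/a)\|\zeta-p\|^2.$$
Equality holds at $\tau=0$. Differentiating there gives the following inequality, which is trivial when $\theta=p$:
$$\langle\theta-p,\zeta-p\rangle\le d_a(\theta)\,C_1(K/a)\|\zeta-p\|^2. \tag{15}$$
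Apply (15) to two points $\theta,\theta'$ of the open set $\{d_a<a/(4C_1K)\}$, with nearest points $p,p'$, and add the results. This gives $\|p-p'\|\le2\|\theta-\theta'\|$. On this set the nearest point is therefore unique, and $d_a^2$ has the $6$-Lipschitz gradient $2(\theta-p)$.

*Construction.* Put $\nu=1/(648C_1^3K)$. Fix a smooth nondecreasing function $\varphi$ that vanishes on $[0,1]$, equals one on $[4,\infty)$, and has $\varphi'\ge c$ on $[2,3]$. Define
$$H_0(\theta)=\int_0^\infty a\,\varphi\Big(\frac{d_a(\theta)}{\nu a}\Big)\,da.$$
Since $4\nu a<a/(4C_1K)$, each integrand is $C^1$ in $\theta$, with a $C/(\nu^2a)$-Lipschitz gradient.

Clearly $H_0=0$ on $E$. Fix $\theta\notin E$. By (P1), $d_a(\theta)$ is nonincreasing and $C_1$-Lipschitz in $a$. The ratio $d_a(\theta)/(\nu a)$ falls continuously from infinity to zero, so it equals $5/2$ at some $a_*$.

On the ball of radius $\nu a_*$ around $\theta$, the factor $\varphi$ equals one for $a\le a_*/4$ and zero for $a\ge4a_*$. Consequently,
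$$0<H_0(\theta)\le8a_*^2, \tag{16}$$
and $\nabla H_0$ is $C\nu^{-2}$-Lipschitz on this ball.

Call $a$ *active* if $\nu a<d_a(\theta)<4\nu a$. For active $a$, let $p_a$ be the nearest point of $E_a$, and let $n_a=(\theta-p_a)/d_a(\theta)$. Then
$$
\nabla H_0(\theta)=\frac1\nu\int_{\text{active}}\varphi'\Big(\frac{d_a(\theta)}{\nu a}\Big)n_a\,da,\qquad
\|\nabla H_0(\theta)\|\le\Lambda:=\frac1\nu\int_{\text{active}}\varphi'\Big(\frac{d_a(\theta)}{\nu a}\Big)da.
$$
The ratio lies in $[2,3]$ whenever $|a-a_*|\le\nu a_*/(10C_1)$. Hence
$$ca_*\le\Lambda\le Ca_*/\nu. \tag{17}$$

*Global smoothness.* We have $\nu a_*\le\operatorname{dist}(\theta,E)$. By (16) and (17),
$$H_0(\theta)\le8\nu^{-2}\operatorname{dist}(\theta,E)^2,\qquad\|\nabla H_0(\theta)\|\le C\nu^{-2}\operatorname{dist}(\theta,E).$$
Thus $H_0$ is $C^1$, with zero gradient on $E$. Its gradient is globally $C\nu^{-2}$-Lipschitz. Indeed, on a segment that avoids $E$ we use the local bound, and on a segment that meets $E$ we use the last display at both endpoints.

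*A descent direction that fixes $x$.* Let $a_-$ be the infimum of the active values, so that $d_{a_-}(\theta)=4\nu a_-$. By (P2), there is $\zeta\in E_{a_-}$ with the same $x$-coordinate as $\theta$ and with $\|\theta-\zeta\|\le8C_1\nu a_-$. For every active $a$, we have $\zeta\in E_a$ and
$$\|\theta-\zeta\|\le8C_1d_a(\theta),\qquad\|\zeta-p_a\|\le9C_1d_a(\theta).$$
By (15) and the choice of $\nu$,
$$\langle n_a,\zeta-p_a\rangle\le324C_1^3K\nu\,d_a(\theta)=\tfrac12d_a(\theta).$$
It follows that
$$\langle n_a,\theta-\zeta\rangle\ge\tfrac12d_a(\theta)\ge\frac{\|\theta-\zeta\|}{16C_1}.$$
The vector $\theta-\zeta$ is nonzero and has no $x$-component. Integrating over the active values therefore gives
$$\|\nabla_yH_0(\theta)\|\ge\frac{\Lambda}{16C_1}\ge\frac{\|\nabla H_0(\theta)\|}{16C_1}.$$
With (16) and (17), this also gives $\|\nabla_yH_0\|^2\ge cH_0$. A sufficiently large constant multiple of $H_0$ has all the required properties. ∎
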